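\documentclass[letterpaper]{article}
\usepackage[left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}

\begin{document}

\title{Exact Convergence Rates for a Class of Light-Tailed M/G/$k$ Queues after a Change of Arrival Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact exponential rate at which the workload vector of a first-come-first-served M/G/$k$ queue, initially in equilibrium, converges in total variation after its arrival rate changes. The service time is assumed to have bounded mean residual life and a density of bounded variation that obeys a mild tail condition. All phase-type and log-concave densities qualify. The rate is the smaller of an explicit constant and the decay rate of the time until \emph{one given server} becomes idle. We bound the tail of this time uniformly in $k$. It follows that the explicit constant is the exact rate whenever the spare capacity is at most $b\sqrt{k}$, where $b>0$ depends only on the service distribution. It also follows that in the Halfin--Whitt regime the new equilibrium is reached, to any fixed accuracy, in time $O(\log k)$.
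\end{abstract}

\section{Introduction}
We study how fast a multi-server queue settles after its load changes. Customers arrive in a Poisson stream of rate $\lambda$, have independent service times with distribution $F$ and mean $1$, and are served in order of arrival by $k$ servers. The workload vector $W_t\in[0,\infty)^k$ lists the work assigned to each server. Its positive coordinates decrease at unit speed, and the service time of an arriving customer is added to a smallest coordinate. When we compare workload vectors or their laws, we first sort the coordinates.

For $\lambda<k$ this is a stochastically ordered Markov process with a stationary distribution $\pi(\lambda)$. In particular, $\pi(0)$ is the point mass at the empty state. Following Gaudio, Amin and Jaillet \cite{GAJ}, we write $W_t(\lambda_0,\lambda)$ for the perturbed process, which starts from $\pi(\lambda_0)$ and runs with arrival rate $\lambda$. Throughout, $0<\lambda<k$, $0\le\lambda_0<k$, $\lambda_0\neq\lambda$, and $\lambda_m=\max\{\lambda_0,\lambda\}$.

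\begin{definition}
Let $\Delta_t=\Vert\mathcal L(W_t(\lambda_0,\lambda))-\pi(\lambda)\Vert_{\mathrm{TV}}$, where $\Vert P-Q\Vert_{\mathrm{TV}}=\sup_A|P(A)-Q(A)|$. The \emph{decay rate} of a function of $t$ is the supremum of the $\alpha$ for which it is $O(e^{-\alpha t})$. The \emph{convergence rate} $\alpha(\lambda_0,\lambda)$ is the decay rate of $\Delta_t$.
\end{definition}

The standard bound on $\Delta_t$ for an ordered process waits until the whole system is empty. With many busy servers, that takes exponentially long. We show that it is enough to wait for one server, and that nothing is lost in the rate by doing so. Under conditions (A1) and (A2) of Section 3, which ask for a light tail and a regular density, we prove the following.
\begin{enumerate}
\item At all loads, $\alpha(\lambda_0,\lambda)$ is the smaller of an explicit constant and the decay rate of the tail of one server's first idle time (Theorem \ref{main}).
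\item There is $b>0$, depending only on $F$, such that the explicit constant is the rate whenever $k-\lambda\le b\sqrt k$. In this range, $k$ servers converge at exactly the rate of a single server working at speed $k$ (Theorem \ref{uniform} and Corollary \ref{explicit}).
\item Uniformly in $k$ and in the loads, the rate is at least a constant times $\min\{1,(k-\lambda)(k-\lambda_m)/k\}$. This is its true order if some exponential moment of $F$ is infinite. We also bound $\Delta_t$ at finite times, with a prefactor that is polynomial in $k$ in the Halfin--Whitt regime (Corollary \ref{order}).
\end{enumerate}

\section{Related work}
Lund, Meyn and Tweedie \cite{LMT} bounded the distance to equilibrium of an ordered process by a hitting time. Their result was carried over to perturbed processes in \cite{GAJ}, in the following form.

\begin{theorem}[\cite{GAJ}]\label{old}
Consider a stochastically ordered family of Markov processes on $[0,\infty)$ with equilibria $\pi(r)$. Let $\tau_0$ be the time to reach $0$ under parameter $r$, starting from the larger of $\pi(r_0)$ and $\pi(r)$. Then for $\alpha>0$,
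$$\Vert\mathcal L(X_t(r_0,r))-\pi(r)\Vert_{\mathrm{TV}}\le\E[e^{\alpha\tau_0}]e^{-\alpha t}.$$
\end{theorem}

For the M/M/1 workload, \cite{GAJ} identifies the best rate when $\lambda_0\le\sqrt{\lambda\mu}$, leaves a gap otherwise, and proposes general service times as a further application. The coupling behind Theorem \ref{old} also works for $k$ servers, but it gives little. Comparison with the infinite-server queue shows that $\pi(\lambda)$ gives the empty state mass at most $e^{-\lambda}$. Hence $\Prob(\tau_0\le t)\le(1+\lambda t)e^{-\lambda}$, and the bound is uninformative until times exponential in $\lambda$.

Blanc and van Doorn \cite{BvD} survey the classical results on relaxation times of queues. For the M/M/$k$ queue length, the rate comes from the spectral theory of birth-and-death processes \cite{vD}. Gamarnik and Goldberg \cite{GG1} found its limit in the Halfin--Whitt regime $\lambda=k-B\sqrt k$ of \cite{HW}. The limit is $B^2/4$ for $B$ up to about $1.858$, and has a different form beyond that point. Further uniform bounds for exponential service appear in \cite{AHP,NVM}.

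For general service times and fixed $k$, regeneration gives rates of convergence \cite{Th}. For the many-server diffusion limits, Dieker and Gao \cite{DG} treat positive recurrence with phase-type service, and Aghajani and Ramanan \cite{AR} prove uniqueness of the invariant law more generally. We know of no earlier result giving the exact rate for M/G/$k$ with a general class of service laws, or its order uniformly in $k$.

We borrow two ideas. Differentiating a sample path with respect to a workload is the basic step of infinitesimal perturbation analysis \cite{Gl}. Dominating a queue by one that is kept busy with artificial customers is due to Gamarnik and Goldberg \cite{GG2}, who used it to bound the stationary queue length. Here we also count the artificial customers in service, in order to find intervals in which nobody waits in the real queue.

\section{Main result}
Let $S$ have distribution $F$, and let $\bar F=1-F$. We assume the following throughout.
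\begin{itemize}
\item[(A1)] There is $T$ such that $\bar F(a+T)\le\frac12\bar F(a)$ for all $a\ge0$.
\item[(A2)] $F$ has a density $f$, equal to zero on $(-\infty,0)$, and there is $L$ such that the total variation of $f$ on $[a,\infty)$ is at most $L\bar F(a-1)$ for all real $a$.
\end{itemize}
Condition (A1) is equivalent to bounded mean residual life. Both conditions hold for phase-type densities, since then $|f'|\le C\bar F$ on $(0,\infty)$. They also hold for log-concave densities, and for densities of bounded variation with bounded support.

\begin{definition}
Let $M(\theta)=\E e^{\theta S}$ and $\theta_+=\sup\{\theta:M(\theta)<\infty\}$, which is positive by (A1). Put
\begin{align*}
\psi_\lambda(\theta)&=k\theta-\lambda(M(\theta)-1),\qquad \alpha^\star(\lambda)=\sup_{\theta\ge0}\psi_\lambda(\theta),\\
\beta(\lambda_0,\lambda)&=\sup\{\psi_\lambda(\theta):\theta\ge0,\ \psi_{\lambda_m}(\theta)\ge0\}.
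\end{align*}
\end{definition}

\begin{definition}
Give server $1$ an initial workload with density $\bar F$, and let all other servers start idle. Let $\tau$ be the first time that server $1$ is idle. For arrival rate $\lambda$, put
$$\alpha_1(\lambda)=\sup\{\alpha:\E e^{\alpha\tau}<\infty\}.$$
\end{definition}
Since $\tau$ is at least the initial workload, $\alpha_1(\lambda)\le\theta_+$.

\begin{theorem}\label{main}
Under (A1) and (A2), for every $k\ge1$,
$$\alpha(\lambda_0,\lambda)=\min\{\alpha_1(\lambda),\beta(\lambda_0,\lambda)\}.$$
If $\lambda_0<\lambda$, the minimum equals $\alpha_1(\lambda)$.
\end{theorem}

We use some classical facts (\cite{KW}; \cite[Ch.~XII]{As}). The sorted workload vector is continuous and nondecreasing in the initial state. Deleting customers cannot increase it, and cannot delay any other customer. The law $\pi(\lambda)$ is the increasing limit obtained by starting empty further and further in the past.

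Write $|w|=\sum_jw_j$, let $e_j$ be the $j$th unit vector, and let $A_t$ count arrivals in $[0,t]$. Let $\tau_j$ be the first time server $j$ has no work. With arrival rate $\lambda$, define
$$v_t(w)=\E_w|W_t|,\qquad D_t=\pi(\lambda_m)v_t-v_t(0),\qquad d_t=\pi(\lambda)v_t-v_t(0),$$
where $\pi v$ means $\int v\,d\pi$. The proof of Theorem \ref{main} rests on four lemmas. Until Section 3.1, constants may depend on all the parameters.

\begin{lemma}\label{deriv}
Fix $w$, $j$ and the input on $[0,t]$. Let a superscript $y$ denote the system started from $w+ye_j$. For every symmetric $C^1$ function $\varphi$ and $x\ge0$,
\begin{equation}\label{path}
\varphi(W^x_t)-\varphi(W^0_t)=\int_0^x\partial_j\varphi(W^y_t)\mathbf 1\{\tau_j^y>t\}\,dy.
\end{equation}
Let $\tau^{(u)}$ denote $\tau$ when the arrival rate is $\lambda_m$ before time $u$ and $\lambda$ afterwards. Then
\begin{equation}\label{ident}
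D_t=\lambda_m\int_0^\infty\Prob(\tau^{(u)}>u+t)\,du,\qquad d_t=\lambda\int_t^\infty\Prob(\tau>s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Every comparison in the dynamics that depends on $y$ compares $y$ with one of finitely many numbers determined by $w$, $t$ and the input. These numbers cut $[0,x]$ into intervals. On each interval, the assignment of customers to servers and the event $\{\tau^y_j>t\}$ do not change. There, the $j$th coordinate of $W^y_t$ has slope $\mathbf 1\{\tau_j^y>t\}$ in $y$, and the other coordinates are constant. The sorted vector is continuous in $y$, so \eqref{path} follows. Taking $\varphi=|\cdot|$ gives
\begin{equation}\label{grad}
v_t(w+xe_j)-v_t(w)=\int_0^x\Prob_{w+ye_j}(\tau_j>t)\,dy.
\end{equation}

Let $g_u(w)=\E_w|W_{u+t}|$, with the arrival rates that define $\tau^{(u)}$. By \eqref{path}, $g_u$ is $1$-Lipschitz in each coordinate. Conditioning on the input in $[0,h]$ and using \eqref{path} again,
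\begin{align*}
g_{u+h}(0)-g_u(0)&=\lambda_mh\,\E[g_u(Se_1)-g_u(0)]+O(h^2)\\
&=\lambda_mh\,\Prob(\tau^{(u)}>u+t)+O(h^2),
\end{align*}
uniformly in $u$. As $u$ goes from $0$ to $\infty$, $g_u(0)$ increases from $v_t(0)$ to $\pi(\lambda_m)v_t$. This proves the first identity in \eqref{ident}. The second is the case $\lambda_m=\lambda$.
\end{proof}

The next lemma shows that any change of arrival rate, however small, is comparable to a change from zero.

\begin{lemma}\label{compare}
There is $c>0$ such that $|\pi(\lambda_0)v_t-\pi(\lambda)v_t|\ge cD_t$ for all $t$.
\end{lemma}

\begin{proof}
Let $\lambda_1=\min\{\lambda_0,\lambda\}$. The case $\lambda_1=0$ is immediate, so let $\lambda_1>0$. Fix $u,x>0$. Let $p(r)$ be the probability that $v_t(W_u)>v_t(0)+x$ when the queue starts empty and has arrival rate $r\le\lambda_m$. This is an increasing event of a finite marked Poisson process.

We use two standard facts about such events \cite[Chs.~18--19]{LP}. Consider the probability that adding a point changes the indicator of the event, and integrate it against the intensity measure. The Margulis--Russo formula says that the result is $rp'(r)$. The Poincar\'e inequality says that it is at least $p(r)(1-p(r))$.

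The event fails if $W_u=0$. So $1-p(r)\ge q$, where $q>0$ is the mass of the empty state under $\pi(\lambda_m)$. Hence $rp'(r)\ge qp(r)$, and $p(\lambda_1)\le(\lambda_1/\lambda_m)^qp(\lambda_m)$. Integrating over $x$ and letting $u\to\infty$,
$$\pi(\lambda_1)v_t-v_t(0)\le(\lambda_1/\lambda_m)^qD_t.$$
Thus we may take $c=1-(\lambda_1/\lambda_m)^q$.
\end{proof}

Let $Q_t$ be the number of waiting customers. Let $R_t$ be the vector of residual service times of the customers in service, with zeros for idle servers. The pair $(Q_t,R_t)$ is Markov. Given its past, the service times of the waiting customers are independent with law $F$.

\begin{lemma}\label{drift}
Let $0<\theta\le a<\theta_+$ and $0<\alpha<\min\{a,\psi_\lambda(\theta)\}$. Put $\Phi_t=M(\theta)^{Q_t}e^{\theta|R_t|}$ and $\Psi_t=e^{a|R_t|}$. There are $h,K,C>0$ such that $V_t=\Phi_t+K\Psi_t$ satisfies
\begin{equation}\label{drifteq}
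\E[V_h\mid Q_0,R_0]\le\tfrac12e^{-\alpha h}V_0+C.
\end{equation}
In particular, $\Phi$ and $\Psi$ have finite stationary means, and $|w|$ has an exponential tail under $\pi(\lambda)$.
\end{lemma}

\begin{proof}
Let server $j$ draw its successive service times from its own sequence $S_{j,1},S_{j,2},\dots$. Let $n_j$ be the first index at which their sum exceeds $h$. Then
$$\Psi_h\le\prod_j\Big(e^{a(R_{0,j}-h)}+\sum_{i\le n_j}e^{aS_{j,i}}\Big).$$
The factors are independent of one another and of the arrivals. By Wald's identity, the product has mean at most $C(1+h)^k(1+e^{-ah}\Psi_0)$, with $C$ independent of $h$.

Next, $\Phi_t$ is the conditional mean of $e^{\theta|W_t|}$ given the past of $(Q,R)$. If no server is idle in $[0,h]$, then $|W_h|$ equals $|W_0|$ plus the input minus $kh$. This event therefore contributes at most $e^{-\psi_\lambda(\theta)h}\Phi_0$ to $\E\Phi_h$. Otherwise $Q_h\le A_h$, so $\Phi_h\le M(\theta)^{A_h}\Psi_h$. Thus
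$$\E\Phi_h\le e^{-\psi_\lambda(\theta)h}\Phi_0+C_h\Psi_0.$$
Choosing $h$ large and then $K$ large gives \eqref{drifteq}. Iterating from the empty state and applying Fatou's lemma gives the stationary bounds.
\end{proof}

\begin{lemma}\label{tv}
For $t\ge1$ and every integer $n\ge1$,
\begin{equation}\label{tveq}
\Delta_t\le(4Ln+2)D_{t-1}+4LD_0\,\E[A_t;A_t>n].
\end{equation}
Moreover, $\Delta_t$ and $D_t$ have the same decay rate.
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth, symmetric and compactly supported, with values in $[0,1]$. Such functions suffice to compute the total variation distance. We claim that if $w_j\le t$, then
\begin{equation}\label{ibp}
\big|\E_w[\partial_j\varphi(W_t);\tau_j>t]\big|\le2L\,\E_w[A_t;\tau_j>t-1].
\end{equation}
On $\{\tau_j>t\}$, server $j$ receives a customer in $[0,t]$. We split according to the last such customer.

Let $E_i$ be the event that customer $i$ arrives by time $t$, before $\tau_j$, and is assigned to $j$. Condition on all the input except the service time $S_i$. This determines $E_i$, and on $E_i$ it determines the time $u$ at which customer $i$ starts service. Customer $i$ is the last one assigned to $j$, with $\tau_j>t$, exactly when $u+S_i$ exceeds both $t$ and the times at which the later arrivals in $[0,t]$ would start at the other servers. Up to a null set, this is an event $\{S_i>a\}$ with $t-u\le a\le\infty$.

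On that event $W_{t,j}=u+S_i-t$, and the other coordinates do not depend on $S_i$. Integration by parts and (A2) give
$$\Big|\int_a^\infty f(s)\frac{d}{ds}\varphi(W_t)\,ds\Big|\le2L\bar F(a-1)\le2L\bar F(t-1-u).$$
On $E_i$, the inequality $S_i>t-1-u$ implies $\tau_j>t-1$. Summing over $i$ proves \eqref{ibp}.

Now move from $0$ to $w$ one coordinate at a time. If $\max_jw_j\le t$, then \eqref{path}, \eqref{grad} and \eqref{ibp} show that the laws of $W_t$ started from $w$ and from $0$ are within
$$(2Ln+1)\big(v_{t-1}(w)-v_{t-1}(0)\big)+2L|w|\,\E[A_t;A_t>n]$$
in total variation. If $\max_jw_j>t$, the same bound holds because $v_{t-1}(w)-v_{t-1}(0)\ge1$ by \eqref{grad}. The bound increases with $w$. Integrating it against $\pi(\lambda_0)$ and $\pi(\lambda)$ and adding gives \eqref{tveq}.

In the other direction, both $\mathcal L(W_t(\lambda_0,\lambda))$ and $\pi(\lambda)$ are dominated by $\pi(\lambda_m)$. By Lemma \ref{compare},
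$$cD_t\le n\Delta_t+\int_n^\infty\pi(\lambda_m)\{|w|>x\}\,dx.$$
Take $n=\lceil Kt\rceil$ here and in \eqref{tveq}. By Lemma \ref{drift} and the Poisson tail bound, the two error terms have arbitrarily large decay rates when $K$ is large. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{tv}, $\alpha(\lambda_0,\lambda)$ is the decay rate of $D_t$. By \eqref{ident}, $d_t$ has decay rate $\alpha_1(\lambda)$. Also $D_t\ge d_t$, with equality if $\lambda_0<\lambda$. Two inequalities remain.

\medskip\noindent\textbf{Step 1: the rate is at most $\beta$.}
Start from $\pi(\lambda_m)$, and let $q_t$ be the probability that all workloads stay at least $1$ during $[0,t]$. On this event, lowering every initial workload by $1$ lowers $|W_t|$ by $k$. Hence $D_t\ge q_t$.

Construct the process from an input of rate $\lambda_m$ before time $0$ and rate $\lambda$ afterwards. Delete all customers whose service time exceeds a large number $n$, which can only decrease $q_t$. Any two workloads now differ by at most $n$. Let $U$ be the process with $U_0=0$ whose increments are the remaining input minus $k$ times the elapsed time. With $Y=\sup_{u\le0}(-U_u)$,
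$$\min_jW_{s,j}\ge(Y+U_s)/k-n\qquad(s\ge0).$$

Put $\psi^n_r(\theta)=k\theta-r\E[e^{\theta S}-1;S\le n]$, and let $\gamma_n$ be the positive zero of $\psi^n_{\lambda_m}$. The jumps of $U$ are at most $n$, so optional stopping gives $\Prob(Y>x)\ge e^{-\gamma_n(x+n)}$. Let $\theta_n$ maximize $\psi^n_\lambda$ on $[0,\gamma_n]$, with maximum $\beta_n$, and let $v=(\psi^n_\lambda)'(\theta_n)$. Then $v\ge0$ and $(\gamma_n-\theta_n)v=0$.

After exponential tilting by $\theta_n$, the process $(U_s)_{s\ge0}$ has drift $-v$. So for $\epsilon>0$, the law of large numbers gives
$$\Prob\big(|U_s+vs|\le\epsilon t\text{ for all }s\in[0,t]\big)\ge(1-o(1))e^{-(\beta_n-\theta_nv+\theta_n\epsilon)t}.$$
Intersect this event with the independent event $\{Y>(v+2\epsilon)t\}$. For large $t$, all workloads then stay at least $1$. Letting $\epsilon\to0$, we see that $D_t$ has decay rate at most $\beta_n+(\gamma_n-\theta_n)v=\beta_n$.

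Both $\gamma_n$ and $\beta_n$ decrease with $n$. If $\theta$ is a limit point of $\theta_n$, then $\psi^l_{\lambda_m}(\theta)\ge0$ and $\psi^l_\lambda(\theta)\ge\lim\beta_n$ for each fixed $l$. Letting $l\to\infty$ gives $\lim\beta_n\le\beta$.

\medskip\noindent\textbf{Step 2: if $\lambda_0>\lambda$, the rate is at least $\min\{\alpha_1,\beta\}$.}
Let $0<\alpha<\min\{\alpha_1,\beta\}$. By strict concavity there is $\theta\in(0,\theta_+)$ with $\psi_{\lambda_0}(\theta)>0$ and $\psi_\lambda(\theta)>\alpha$. Since $\alpha_1\le\theta_+$, we can choose $a$ with $\max\{\theta,\alpha\}<a<\theta_+$. Lemma \ref{drift} at rate $\lambda_0$ shows that $\Phi_0$ and $\Psi_0$ have finite means.

Now apply Lemma \ref{drift} at rate $\lambda$. Let $\sigma$ be the first multiple of $h$ at which $V_\sigma\le2Ce^{\alpha h}$. Along multiples of $h$, $e^{\alpha(t\wedge\sigma)}V_{t\wedge\sigma}$ is a supermartingale. Hence, for such $t$,
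\begin{equation}\label{hit}
\E e^{\alpha\sigma}<\infty,\qquad \E[|W_t|;\sigma>t]\le\theta^{-1}\E[V_t;\sigma>t]=O(e^{-\alpha t}).
\end{equation}

At time $\sigma$, the number waiting and all residual service times are at most a fixed integer $n$. So the conditional law of $W_\sigma$ is dominated by the law $\nu$ obtained by adding $n$ customers to $(n,\dots,n)$. In the stationary queue with rate $\lambda$, there is a positive probability that all workloads at time $0$ exceed $n+1$ and that $n$ customers arrive in $[0,1]$. Given this event, $W_1$ dominates $\nu$. Since $v_s-v_s(0)\ge0$, it follows that $\nu v_s-v_s(0)\le C'd_s$ for all $s$.

Using $v_s(0)\le\pi(\lambda)v_s=\pi(\lambda)v_t$ and \eqref{hit}, we obtain
$$\pi(\lambda_0)v_t-\pi(\lambda)v_t\le C'\,\E[d_{t-\sigma};\sigma\le t]+\E[|W_t|;\sigma>t]=O(e^{-\alpha t}).$$
Lemma \ref{compare} gives $D_t=O(e^{-\alpha t})$ along multiples of $h$. By \eqref{ident}, $D_t$ is nonincreasing, so the bound holds for all $t$.
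\end{proof}

\subsection{A bound that is uniform in the number of servers}
To use Theorem \ref{main} we need the tail of $\tau$. The constant $\alpha^\star$ is the cost per unit time of keeping all servers busy. Keeping only server $1$ busy could be cheaper, because the others may rest between its service completions. The next theorem shows that it is no cheaper when the spare capacity is at most $b\sqrt k$. From here on, all constants depend only on $F$.

\begin{theorem}\label{uniform}
Under (A1) and (A2), there are $b\in(0,\frac12]$ and $C<\infty$, depending only on $F$, with the following property. Let $k\ge1$ and $k-b\sqrt k\le\lambda'<k$. If the arrivals are Poisson with a deterministic, possibly time-dependent, rate at most $\lambda'$, then
$$\Prob(\tau>t)\le Ce^{-\alpha^\star(\lambda')t}\qquad\text{for all }t\ge0.$$
\end{theorem}

\begin{proof}
\textbf{Step 1: a saturated queue.}
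Consider a $k$-server queue with Poisson arrivals $A$ of rate $\lambda'$. Each server starts with an independent customer whose age $a$ and total service time $s$ have law $da\,F(ds)$ on $\{0<a<s\}$. Whenever a server finishes and nobody is waiting, a \emph{filler} customer arrives and enters service, with service distribution $F$.

Every service start uses a fresh service time. So the completion processes $N_1,\dots,N_k$ of the servers are stationary renewal processes, independent of each other and of $A$. Let
$$Z_t=A_t-\sum_jN_j(t),\qquad \ell_t=-\min_{s\le t}Z_s,\qquad \bar Q_t=Z_t+\ell_t.$$
Then $\ell_t$ is the number of fillers that have arrived, and $\bar Q_t$ is the number of customers waiting. Let $I_t$ be the number of fillers in service.

The real queue is obtained by keeping only the initial customer of server $1$ and a suitable independent thinning of $A$. Each real customer leaves the real queue no later than the saturated one. So the real queue holds at most $k+\bar Q_t-I_t$ customers.

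Call an interval $[u,u+6T)$ \emph{clear} if $\bar Q\le I$ throughout it. Nobody waits in the real queue during a clear interval. Let $\Gamma_t$ be the largest number of disjoint clear intervals in $[0,t]$.

\medskip\noindent\textbf{Step 2: tilting to critical load.}
Fix $\theta_0\in(0,\min\{1,\theta_+\})$ with $e^{\theta_0T}\le4/3$, and require $b\le\theta_0/2$. We have $M'(\theta)\ge1+\theta$ and $k/\lambda'\le1+2b/\sqrt k$. So $\lambda'M'(\theta)=k$ has a solution $\theta\le2b/\sqrt k$, and $\psi_{\lambda'}(\theta)=\alpha^\star(\lambda')$. Put $z=M(\theta)$, which satisfies $z\le1+2\theta$.

Let $\tP$ be the law of the same construction with arrival rate $\lambda'z$ and service distribution $\tilde F(ds)=z^{-1}e^{\theta s}F(ds)$, the initial customers being in equilibrium for $\tilde F$. The service rate is now $\tilde\mu=z/M'(\theta)\in[\frac12,1]$, and the arrival rate is exactly $k\tilde\mu$. By (A1),
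\begin{equation}\label{tiltA1}
\tP(S>a+6T\mid S>a)\le\sum_{i\ge6}2^{-i}(4/3)^{i+1}<\tfrac12.
\end{equation}

Let $\Sigma_t$ be the sum of the full service times of all customers who have entered the saturated queue by time $t$. On the $\sigma$-field generated by these customers,
$$\frac{d\Prob}{d\tP}=e^{\lambda'(z-1)t}\,z^{\ell_t}\,M'(\theta)^k\,e^{-\theta\Sigma_t}.$$
Let $a_j$ be the age at time $0$, and $r_j$ the residual service time at time $t$, at saturated server $j$. Then $\Sigma_t\ge\sum_j(a_j+t+r_j)$, so
\begin{equation}\label{lr}
\Prob(\tau>t)\le e^{-\alpha^\star(\lambda')t}\,\tE[\Xi z^{\ell_t};\tau>t],\qquad \Xi=\prod_jM'(\theta)e^{-\theta(a_j+r_j)}.
\end{equation}

The factors of $\Xi$ are independent. By stationarity, $a_j+r_j$ has bounded second moment and mean $M''(\theta)/M'(\theta)=\E S^2+O(\theta)$. Also $M'(\theta)=1+\theta\E S^2+O(\theta^2)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the terms of first order in $\theta$ cancel, and
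\begin{equation}\label{xi}
\tE\,\Xi^4\le(1+C\theta^2)^k\le C.
\end{equation}

\medskip\noindent\textbf{Step 3: each clear interval costs a factor of two.}
Work under $\tP$, in the filtration of the real queue that records ages and reveals a service time only when it ends. The time $\tau$ has a continuous compensator $\Lambda$. Up to time $\tau$, it is the integral of the hazard rate of the customer at server $1$ over the times when nobody waits. Thus $e^{\Lambda_t}\mathbf 1\{\tau>t\}$ is a nonnegative local martingale.

On $\{\tau>t\}$, server $1$ serves a single customer throughout each clear interval in $[0,t]$. By \eqref{tiltA1}, $\Lambda$ grows by at least $\log2$ on that interval. Therefore
\begin{equation}\label{kill}
\tE[2^{\Gamma_t};\tau>t]\le1.
\end{equation}

\medskip\noindent\textbf{Step 4: fillers produce clear intervals.}
In the Appendix we prove that there are $\epsilon>0$ and $C$, independent of $k$, $t$ and $b\le\theta_0/2$, such that
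\begin{equation}\label{key}
\tE\exp\big(\epsilon\ell_t/\sqrt k-\Gamma_t\big)\le C.
\end{equation}
Take $b=\min\{\theta_0/2,\epsilon/16\}$, so that $z^{4\ell_t}\le e^{\epsilon\ell_t/\sqrt k}$. By H\"older's inequality and \eqref{xi}--\eqref{key},
$$\tE[\Xi z^{\ell_t};\tau>t]\le\big(\tE\,\Xi^4\big)^{1/4}\big(\tE[z^{4\ell_t}4^{-\Gamma_t}]\big)^{1/4}\big(\tE[2^{\Gamma_t};\tau>t]\big)^{1/2}\le C.$$
Substituting into \eqref{lr} completes the proof.
\end{proof}

\subsection{Explicit rates}
\subsubsection{Spare capacity at most $b\sqrt k$.}

\begin{corollary}\label{explicit}
Assume (A1) and (A2). If $k-\lambda\le b\sqrt k$, or if $k=1$, then $\alpha(\lambda_0,\lambda)=\beta(\lambda_0,\lambda)$ for every $\lambda_0\in[0,k)$ other than $\lambda$.
\end{corollary}

\begin{proof}
Since $\beta\le\alpha^\star(\lambda)$, it suffices by Theorem \ref{main} to show that $\alpha_1(\lambda)\ge\alpha^\star(\lambda)$. In the first case this is Theorem \ref{uniform} with $\lambda'=\lambda$. If $k=1$, then $\tau>t$ forces the initial workload plus the input in $[0,t]$ to exceed $t$. Chernoff's bound then gives $\Prob(\tau>t)=O(e^{-\psi_\lambda(\theta)t})$ for each $\theta\in(0,\theta_+)$.
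\end{proof}

Under the hypotheses of Corollary \ref{explicit}, there are two cases.

\medskip\noindent\textbf{Case 1:} $\lambda_0<\lambda$. The rate is $\alpha^\star(\lambda)$.

\medskip\noindent\textbf{Case 2:} $\lambda_0>\lambda$. Let $\gamma=\sup\{\theta:\psi_{\lambda_0}(\theta)\ge0\}$. If $\psi_\lambda$ attains its maximum in $[0,\gamma]$, the rate is again $\alpha^\star(\lambda)$. Otherwise $\psi_{\lambda_0}(\gamma)=0$, and the rate is $\psi_\lambda(\gamma)=k\gamma(1-\lambda/\lambda_0)$.

\begin{remark}
For exponential service, these formulas give $(\sqrt k-\sqrt\lambda)^2$ if $\lambda_0\le\sqrt{\lambda k}$, and $\lambda+k-\lambda_0-\lambda k/\lambda_0$ otherwise. With $k=1$, this shows that the hitting-time rate of \cite{GAJ} for the M/M/1 workload is also exact in the range left open there.
\end{remark}

\begin{remark}
Let $\lambda=k-B\sqrt k$ and $\lambda_0=k-B_0\sqrt k$, with $0<B\le b$ and $0<B_0\ne B$. As $k\to\infty$, $\psi_\lambda(x/\sqrt k)\to Bx-x^2\E S^2/2$ locally uniformly in $x$. Hence
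$$\alpha(\lambda_0,\lambda)\to\begin{cases}B^2/(2\E S^2)&\text{if }B_0\ge B/2,\\ 2B_0(B-B_0)/\E S^2&\text{if }B_0<B/2.\end{cases}$$
For exponential service, the first value is the constant $B^2/4$ of \cite{GG1}.
\end{remark}

\subsubsection{Arbitrary loads.}

\begin{corollary}\label{order}
Assume (A1) and (A2). There are $c,C>0$, depending only on $F$, such that for all $k$, $\lambda_0$ and $\lambda$:
\begin{enumerate}
\item[(i)] $\alpha(\lambda_0,\lambda)\ge c\min\{1,(k-\lambda)(k-\lambda_m)/k\}$. If $\theta_+<\infty$, the reverse inequality holds with $C$ in place of $c$.
\item[(ii)] Let $\bar\alpha=\alpha^\star(\max\{\lambda_m,k-b\sqrt k\})$. Then $\bar\alpha\ge c\min\{1,(k-\lambda_m)^2/k\}$, and
$$\Delta_t\le\frac{Ck^2t}{\bar\alpha}e^{-\bar\alpha t}\qquad\text{for all }t\ge1.$$
\end{enumerate}
\end{corollary}

\begin{proof}
We have $M(\theta)-1-\theta\le C\theta^2$ on $[0,\theta_0]$. Taking $\theta$ to be a small multiple of $(k-\lambda_m)/k$ gives $\beta\ge c(k-\lambda)(k-\lambda_m)/k$. In the same way, $\alpha^\star(r)\ge c(k-r)^2/k$, which gives the lower bound on $\bar\alpha$. Theorem \ref{uniform} with $\lambda'=\max\{\lambda,k-b\sqrt k\}$ then yields $\alpha_1(\lambda)\ge c\min\{1,(k-\lambda)^2/k\}$. The lower bound in (i) follows from Theorem \ref{main}.

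Conversely, $M(\theta)-1-\theta\ge\theta^2/2$. So $\psi_{\lambda_m}(\theta)\ge0$ forces $\theta\le2(k-\lambda_m)/\lambda_m$, and hence $\beta\le2(k-\lambda)(k-\lambda_m)/\lambda_m$. Together with $\alpha_1\le\theta_+$, this gives the upper bound when $\lambda_m\ge k/2$. When $\lambda_m<k/2$, the minimum in (i) is at least $1/4$, and $\alpha_1\le\theta_+$ suffices.

For (ii), Theorem \ref{uniform} and \eqref{ident} give $D_t\le Cke^{-\bar\alpha t}/\bar\alpha$. Also $\bar\alpha\le b^2\le1$. Apply \eqref{tveq} with $n=\lceil4kt\rceil$, for which $\E[A_t;A_t>n]\le e^{-kt}$.
\end{proof}

In particular, suppose that $k-\lambda_m\ge B\sqrt k$ for a fixed $B>0$, and that $k\ge2$. Then $\Delta_t$ is below any fixed accuracy after time $O(\log k)$.

\begin{remark}
If $\theta_+<\infty$, the order $\sqrt k$ in Corollary \ref{explicit} cannot be improved. The convergence rate never exceeds $\theta_+$, whereas $\alpha^\star(\lambda)\ge c(k-\lambda)^2/k$.
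\end{remark}

\begin{remark}
A simultaneous change of server speed from $\mu_0$ to $\mu$ reduces to our setting by rescaling time. With workloads measured in units of work, and $\lambda_0/\mu_0\ne\lambda/\mu$, the rate is $\mu\,\alpha(\lambda_0/\mu_0,\lambda/\mu)$.
\end{remark}

\section{Conclusion}
For M/G/$k$ queues satisfying (A1) and (A2), the hitting time that governs convergence is the first idle time of a single server. Together with an explicit contribution from the tail of the initial equilibrium, it gives the exact rate at every load. The rate is explicit when the spare capacity is at most $b\sqrt k$, and for phase-type service its order is determined uniformly in $k$ and in the loads. We have not found the best value of $b$, or a closed form for $\alpha_1$ at lighter loads. Our proofs use Poisson arrivals, and the extension to renewal arrivals remains open.

\appendix
\section*{Appendix}
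We prove \eqref{key}. All probabilities here refer to $\tP$, and we drop the tildes from $\Prob$ and $\E$. Constants are uniform in $k$ and in $\theta\le\theta_0$.

Choose $\delta>0$ with $\bar F(\delta)\ge\frac12$. Tilting increases service times stochastically, so the same inequality holds for $\tilde F$. Put $T_1=6T+\delta$. We write $\Vert\cdot\Vert$ for the supremum norm on $[0,T_1]$, and use the Orlicz norm $\Vert X\Vert_*=\inf\{s>0:\E e^{|X|/s}\le2\}$.

\begin{lemma}\label{maximal}
Let $Y_1,\dots,Y_k$ be independent right-continuous processes on $[0,T_1]$ that vanish at $0$. Suppose that the total variation of each has $\Vert\cdot\Vert_*$-norm at most $a$. Then $X=\Vert\sum_j(Y_j-\E Y_j)\Vert$ satisfies $\Vert X\Vert_*\le Ca\sqrt k$.
\end{lemma}

\begin{proof}
By the Jordan decomposition, we may assume that each $Y_j$ is nondecreasing. Let $q(s)=\sum_jY_j(s)^2$, and let $g_j$ be independent standard normal variables. Given the $Y_j$, the increment of $\sum_jg_jY_j$ over $[u,s]$ has variance at most $q(s)-q(u)$. By the Sudakov--Fernique inequality, the expected supremum of this process is at most that of a Brownian motion on $[0,q(T_1)]$. Symmetrization now gives $\E X\le C\E\sqrt{q(T_1)}\le Ca\sqrt k$. Both tools can be found in \cite{LT}.

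Revealing the $Y_j$ one at a time writes $X-\E X$ as a sum of $k$ martingale differences. The $j$th is bounded by $Y_j(T_1)+\E Y_j(T_1)$, so its conditional moment generating function is at most $e^{Cs^2a^2}$ for $|s|\le c/a$. Take $s$ to be a small multiple of $1/(a\sqrt k)$.
\end{proof}

\begin{lemma}\label{survive}
Let $X_r$ be a martingale with $X_0=0$. Suppose that its increments have conditional variance at least $c$ and conditional fourth moment at most $C$. Then for $y\ge0$ and integers $J\ge1$,
$$\Prob(X_r\ge-y\text{ for all }r\le J)\le C'(1+y)J^{-1/12},$$
where $C'$ depends only on $c$ and $C$.
\end{lemma}

\begin{proof}
We may assume that $y\le J^{1/3}$. Let $\sigma$ be the smaller of $J$ and the exit time from $[-y,J^{1/3}]$. The largest of the first $J$ increments in absolute value has $L^4$ norm $O(J^{1/4})$. So $c\,\E\sigma\le\E X_\sigma^2=O(J^{2/3})$, and $\Prob(\sigma=J)=O(J^{-1/3})$. Also
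$$J^{1/3}\,\Prob(X_\sigma>J^{1/3})\le\E X_\sigma^+=\E X_\sigma^-\le y+O(J^{1/4}).$$
The event in the lemma is contained in the union of these two events.
\end{proof}

\begin{proof}[Proof of \eqref{key}]
\textbf{Step 1: measuring the irregularity of the servers.}
For $i\ge1$, let window $i$ be $[(i-1)T_1,iT_1]$, and put
$$\zeta_i(s)=\frac{Z_{(i-1)T_1+s}-Z_{(i-1)T_1}}{\sqrt k},\qquad0\le s\le T_1.$$
Set $\zeta_0=0$. Let $\E_i$ denote conditional expectation given the initial ages and the paths of $A,N_1,\dots,N_k$ up to time $iT_1$.

We first check that the age process of a saturated server satisfies a Doeblin condition. A density of bounded variation is bounded below on some interval. So a fixed convolution power of the tilted density is at least $c$ on a fixed interval $[x,x+T_1]$. By \eqref{tiltA1}, from any age a renewal occurs within time $6T$ with probability at least $\frac12$. Hence the age at time $x+T_1$ has density at least $c/4$ on $[0,\delta]$.

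The age therefore converges to equilibrium in total variation exponentially fast, uniformly in its initial value. Also, the number of renewals in one window has bounded $\Vert\cdot\Vert_*$-norm, whatever the age. Thus there is $\eta>0$ with the following property. For $l\ge1$, the $\E_i$-mean measure of $N_j$ on window $i+l$ differs from $\tilde\mu\,ds$ by at most $Ce^{-2\eta l}$ in total variation.

For $r\ge1$, define
$$H_i=\sum_{l\ge0}e^{\eta l}\Vert\E_i\zeta_{i+l}\Vert,\qquad\xi_{i,r}=\sum_{l\ge0}e^{\eta l}\Vert(\E_{i+r}-\E_i)\zeta_{i+r+l}\Vert.$$
These sums converge because the arrival rate is exactly $k\tilde\mu$. We claim that for some $c_0>0$,
\begin{equation}\label{H}
H_{i+r}\le e^{-\eta r}H_i+\xi_{i,r},\qquad\E_ie^{c_0\xi_{i,r}}\le2,\qquad\E e^{c_0H_0}\le2.
\end{equation}
The first bound is the triangle inequality. For the second, apply Lemma \ref{maximal} conditionally to each term of $\xi_{i,r}$.

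For $l=0$, apply it to the renewal counts in the window, and to the arrivals written as a sum of $k$ Poisson processes. For $l\ge1$, let $Y_j(s)$ be the $\E_{i+r}$-mean number of renewals of $N_j$ in the first $s$ time units of window $i+r+l$, minus $\tilde\mu s$. These processes are conditionally independent, and each has variation at most $Ce^{-2\eta l}$. So term $l$ has conditional $\Vert\cdot\Vert_*$-norm at most $Ce^{-\eta l}$, and we sum over $l$. The third bound follows in the same way, since the initial ages are independent and stationary.

\medskip\noindent\textbf{Step 2: the servers are usually regular when $\bar Q$ returns to zero.}
Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the first $i>\sigma_n$ such that $\bar Q$ vanishes somewhere in window $i$. Put $h_n=H_{\sigma_n}$, with $h_n=\infty$ if $\sigma_n=\infty$. Fillers arrive only in these windows, and $\Vert\zeta_i\Vert\le H_i$. Therefore
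\begin{equation}\label{cycle}
\bar Q_{\sigma_nT_1}\le2h_n\sqrt k,\qquad\ell_{\sigma_nT_1}\le\sqrt k\sum_{r=0}^nh_r.
\end{equation}

Condition on the past at window $i=\sigma_n<\infty$. Fix $x\ge0$, and let $J=\lceil e^{c_0x/2}\rceil$. By \eqref{H}, outside an event of probability at most $2Je^{-c_0x}$,
\begin{equation}\label{small}
H_{i+r}\le e^{-\eta}h_n+x\qquad\text{for }1\le r\le J.
\end{equation}
Consider the martingale
$$X_r=\sum_{l\ge1}(\E_{i+r}-\E_i)\zeta_{i+l}(T_1).$$
Its increments satisfy $|X_{r+1}-X_r|\le\xi_{i+r,1}$. Their conditional variance is at least $\tilde\mu T_1$, because the arrivals contribute an independent term. Moreover, $X_r$ differs from $(Z_{(i+r)T_1}-Z_{iT_1})/\sqrt k$ by at most $H_{i+r}+h_n$.

Suppose that \eqref{small} holds and $\sigma_{n+1}>i+J$. Then $\bar Q$ stays positive, so \eqref{cycle} gives $X_r\ge-(4h_n+x)$ for all $r\le J$. Lemma \ref{survive} bounds the probability of this. Combining the estimates,
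$$\Prob\big(h_{n+1}>e^{-\eta}h_n+x\mid\text{past}\big)\le C(1+h_n)e^{-cx}.$$
In particular, every $\sigma_n$ is finite almost surely.

Fix $\rho\in(e^{-\eta},1)$. Since $\log(1+h)=o(h)$, the variables $(h_{n+1}-\rho h_n)^+$ have uniformly exponential conditional tails. We also have
$$(1-\rho)\sum_{r=0}^nh_r\le h_0+\sum_{r<n}(h_{r+1}-\rho h_r)^+.$$
By Chernoff's bound there is $K_0$ such that
\begin{equation}\label{avg}
\Prob\Big(\sum_{r=0}^nh_r>K_0n\Big)\le e^{-n}\qquad\text{for all }n\ge1.
\end{equation}

\medskip\noindent\textbf{Step 3: a regular return gives a fixed chance of a clear interval.}
We show that there are $p>0$ and an integer $n_0$ with the following property. If $h_n\le2K_0$, then with conditional probability at least $p$, the $n_0$ windows after window $\sigma_n$ contain a clear interval. Measure time from $\sigma_nT_1$, so that initially $\bar Q\le4K_0\sqrt k$.

By Step 1, we can choose $K_1\ge4K_0$ so that the following two bounds hold together on $[0,T_1]$ with conditional probability at least $\frac34$. The number of completions stays within $K_1\sqrt k/2$ of $k\tilde\mu s$. An independent Poisson process, of any given rate at most $k\tilde\mu$, stays within $K_1\sqrt k/2$ of its mean. Put $K_2=(11K_1+4)/\delta$.

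First let $k\ge k_0$, for a large constant $k_0$. Let $\Prob'$ be the conditional law with the arrival rate on $[0,T_1]$ lowered by $K_2\sqrt k$. With $\Prob'$-probability at least $\frac34$,
$$|\zeta_{\sigma_n+1}(s)+K_2s|\le K_1\qquad\text{for all }s\le T_1.$$
On this event $\bar Q\le3K_1\sqrt k$ throughout the window. Since $\ell=\bar Q-Z$, each subinterval of length $\delta$ receives at least $(K_2\delta-5K_1)\sqrt k$ fillers. The whole window receives at most $(K_2T_1+K_1)\sqrt k$.

For successive fillers, the indicators that the service time exceeds $\delta$ are independent, with mean at least $\frac12$. By Kolmogorov's inequality, their first $(K_2T_1+K_1)\sqrt k$ centered partial sums stay within $\sqrt k$ of zero with probability at least $\frac34$, provided $k_0$ is large. When both events occur, for every $s\in[\delta,T_1]$,
$$I_s\ge\big(\tfrac12(K_2\delta-5K_1)-2\big)\sqrt k=3K_1\sqrt k\ge\bar Q_s.$$
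So $[\delta,T_1)$ is clear with $\Prob'$-probability at least $\frac12$. The density $d\Prob'/d\Prob$ has second moment $\exp(K_2^2T_1/\tilde\mu)$. By the Cauchy--Schwarz inequality, the interval is clear with conditional $\Prob$-probability at least $\frac14e^{-2K_2^2T_1}$.

Now let $k<k_0$, and put $q=\lceil4K_0\sqrt{k_0}\rceil$. By \eqref{tiltA1}, a given saturated server completes $q$ services within time $6qT$ with probability at least $2^{-q}$. Independently, nobody arrives before time $6(q+1)T$ with probability at least $e^{-6k_0(q+1)T}$. Then $\bar Q=0$ on $[6qT,6(q+1)T)$, so this interval is clear. Thus $n_0=q+1$ works for all $k$.

\medskip\noindent\textbf{Step 4: counting clear intervals.}
Run the trial of Step 3 at successive indices $r$ with $h_r\le2K_0$, chosen greedily subject to being at least $n_0$ apart. Since $\sigma_{r+n_0}\ge\sigma_r+n_0$, each trial ends before the next begins. Each succeeds with conditional probability at least $p$.

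If $\sum_{r=0}^nh_r\le K_0n$, then at least $n/2$ indices $r\le n$ have $h_r\le2K_0$. Hence at least $n/(2n_0)-1$ trials end by time $\sigma_nT_1$. By \eqref{cycle}, \eqref{avg} and the binomial tail bound, there is $c_1>0$ such that, with probability at least $1-Ce^{-c_1n}$,
$$\ell_{\sigma_nT_1}\le K_0n\sqrt k\qquad\text{and}\qquad\Gamma_{\sigma_nT_1}\ge c_1n.$$
On this event, $\ell_t>K_0n\sqrt k$ implies $t>\sigma_nT_1$, and so $\Gamma_t\ge c_1n$. Therefore, for all $t$ and $n\ge1$,
$$\E\big[e^{-\Gamma_t};\ \ell_t>K_0n\sqrt k\big]\le(C+1)e^{-c_1n}.$$
Summing over $n$ proves \eqref{key} with $\epsilon=c_1/(2K_0)$.
\end{proof}

\end{document}
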